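# Step-Size Thresholds for Utility Maximization with Multi-path Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the distributed algorithm of Lin and Shroff for multi-path utility maximization, which performs $K$ dual updates per primal update. Their convergence theorem requires a normalized dual step-size below $1/2$ for $K=1$ and of order $1/K^2$ for $K>1$. They conjectured that $1/2$ suffices for every $K$. Assuming closed concave utilities and the existence of a primal-dual solution, we prove this conjecture. The largest constant that works for every $K$ and all primal step-sizes in $(0,1]$ is exactly $4/3$. For $K\ge2$, it can be raised to $\max\{3/2,\ 2-9/(K+7)\}$. For all sufficiently large $K$, it can be raised to $1+3^{-1/K}$, and this is the exact threshold when $K$ is also odd.**

## I. Introduction

This paper deals with the multi-path utility maximization problem

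$$\max\ \sum_{i=1}^I f_i\Big(\sum_{j=1}^{J(i)}x_{ij}\Big)\quad\text{subject to}\quad x_{ij}\ge0,\quad m_i\le\sum_jx_{ij}\le M_i,\quad \sum_{i,j}E^l_{ij}x_{ij}\le R^l\ \ (l=1,\dots,L).\tag{1}$$

Here $x_{ij}$ is the allocation of user $i$ on its $j$-th path, $f_i$ is a concave utility, $R^l$ is the capacity of link $l$, and the numbers $E^l_{ij}\ge0$ describe the routes.

Lin and Shroff [1] solve (1) online by adding a proximal term with weight $c_i>0$ for each user. The links update their implicit costs $K$ times with step-sizes $\alpha^l$. Each user then moves the center of its proximal term with a step-size $\beta_i\in(0,1]$. Let $\mathcal S=\max_l\sum_{i,j}E^l_{ij}$ and $\mathcal L=\max_{i,j}\sum_lE^l_{ij}$, and define

$$\bar\sigma=\mathcal{SL}\,\frac{\max_l\alpha^l}{\min_ic_i}.\tag{2}$$

Their main result [1, Proposition 4] gives convergence when $\bar\sigma<1/2$ for $K=1$, when $\bar\sigma<4/(5K(K+1))$ for $1<K<\infty$, and when $\bar\sigma<2$ for $K=\infty$. Thus the guarantee tends to zero as the inner loop becomes more accurate, although the exact inner loop tolerates the constant 2. Lin and Shroff conjectured that their condition for $K=1$ works for all $K$.

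We ask how large the step-sizes can actually be. Throughout, the utilities are upper semicontinuous and (1) has a primal-dual solution. For arbitrary $\beta_i\in(0,1]$, our contributions are the following.

1) The algorithm converges for every $K$ if $\bar\sigma<4/3$, and no larger constant has this property. This proves the conjecture with the optimal constant.

2) For every $K\ge2$, it converges if $\bar\sigma<\max\{3/2,\ 2-9/(K+7)\}$.

3) For all sufficiently large $K$, it converges if $\bar\sigma<1+3^{-1/K}$. For every odd $K$, it can oscillate when equality holds. The threshold for large odd $K$ is therefore exactly $1+3^{-1/K}=2-(\ln3)/K+O(K^{-2})$.

If all $\beta_i\le\beta$, the constants $4/3$ and $1+3^{-1/K}$ become $1+r$ and $1+r^{1/K}$, where $r=(2-\beta)/(2+\beta)$. How large $K$ must be in 3) depends only on $\beta$, but we do not compute this value. For even $K$, and for the remaining odd $K\ge3$, we obtain upper and lower bounds that do not coincide.

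Section II reviews earlier work and Section III describes the algorithm. We prove convergence in Section IV and sharpness in Section V.

## II. Applications and Related Work

Problem (1) models multi-path flow control, QoS routing and pricing [1]. In these applications, $K$ is the ratio between the update rate of the implicit costs and that of the proximal centers. Under the rule of [1], the sum of a link's step-sizes over one iteration is of order $1/K$. Our results allow it to be of order $K$, with no change to the algorithm.

### A. Related Work

For $K=1$, Zhang et al. [2] improve the constant $1/2$ to $2/3$ in a power allocation model. When $K=1$ and all $\beta_i=1$, the algorithm is a special case of the primal-dual fixed-point method of Chen, Huang and Zhang [3], whose theorem gives the constant 1. The constant $4/3$ is known to be sharp for related one-step methods, including the proximal alternating predictor-corrector and Chambolle–Pock methods [5], [6], [7]. These differ from the algorithm of [1] when the users have nonlinear utilities or constraints. Our example in Section V is a $K$-step version of the linear examples in that literature.

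For $K>1$, the closest work is that of Chen and Loris [4]. They prove convergence with the constant 1 for any $K$, but their primal update uses the *average* of the inner iterates, and their proof relies on this averaging. The algorithm of [1] uses the *last* inner iterate. For linear saddle-point systems, an inner accuracy of $1/3$ appears as the limiting requirement in the analysis of inexact Uzawa methods in [8]. Such an accuracy assumption is not available for (1), since $K$ dual updates need not reduce the inner error by any fixed factor.

We borrow several tools. The relative weight $K$ between primal and dual distances appears in [4]. Weighting the $k$-th descent inequality by $k$ is the classical argument for the proximal gradient method [9]. Inequalities between iterates two steps apart are used for long gradient steps in [10]. The matrix completion in Section III-B follows O'Connor and Vandenberghe [11].

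## III. The Distributed Algorithm

Let $n=\sum_iJ(i)$, let $E$ be the $L\times n$ routing matrix, and let $R$ be the vector of capacities. Let $A=\mathrm{diag}(\alpha^l)$. Let $V$ and $B$ be the diagonal matrices in which $c_i$ and $\beta_i$, respectively, are repeated $J(i)$ times. Write $\mathbf f(\vec x)$ for the objective of (1), with value $-\infty$ if $\vec x$ violates a constraint other than a link constraint. The algorithm of [1] starts from any $\vec y(0)$ and any $\vec q(0)\ge0$.

**Algorithm $\mathcal A$:** At iteration $t$, set $\vec q(t,0)=\vec q(t)$. For each $k$, let $\vec x(t,k)$ maximize

$$\mathbf f(\vec x)-\vec q(t,k)^T(E\vec x-R)-\tfrac12(\vec x-\vec y(t))^TV(\vec x-\vec y(t)).$$

A1) For $k=0,\dots,K-1$, set

$$\vec q(t,k+1)=[\vec q(t,k)+A(E\vec x(t,k)-R)]^+.\tag{3}$$

A2) Set $\vec q(t+1)=\vec q(t,K)$ and

$$\vec y(t+1)=\vec y(t)+B(\vec x(t,K)-\vec y(t)).\tag{4}$$

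A pair $(\vec y^*,\vec q^*)$ is a *stationary point* if $\vec y^*$ maximizes $\mathbf f(\vec x)-\vec q^{*T}E\vec x$ with a finite value, $\vec q^*\ge0$, $E\vec y^*\le R$, and $\vec q^{*T}(E\vec y^*-R)=0$. In that case $\vec y^*$ solves (1). Our standing assumptions are that each $f_i$ is concave and upper semicontinuous, and that a stationary point exists.

### A. The Step-Size Threshold

Let $\tilde E=A^{1/2}EV^{-1/2}$ and $\sigma=\|\tilde E\|_2^2$. Since $\sigma$ is the spectral radius of $AEV^{-1}E^T$, it is at most the largest row sum of that matrix. Hence

$$\sigma\le\max_l\ \alpha^l\sum_{i,j}\frac{E^l_{ij}}{c_i}\sum_{l'}E^{l'}_{ij}\le\bar\sigma.\tag{5}$$

Fix $\beta\in(0,1]$ with $\beta_i\le\beta$ for all $i$, and put

$$r=\frac{2-\beta}{2+\beta}\in[1/3,1).$$

The *threshold* $\sigma_K(\beta)$ is the supremum of the numbers $s$ with the following property: for every problem, every starting point and all $\beta_i\le\beta$, the condition $\sigma<s$ implies convergence to a stationary point.

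### B. A Normal Form

Fix $s\in(1,2)$ with $s>\sigma$, and let $\rho=s-1$. We write $|\cdot|$ for the Euclidean norm and $\mathcal I$ for an identity matrix. The matrix

$$U=\big[\tilde E\quad(s\mathcal I-\tilde E\tilde E^T)^{1/2}\big]$$

satisfies $UU^T=s\mathcal I$. Introduce the following vectors in $\mathbb R^{n+L}$:

$$x=(V^{1/2}\vec x,0),\qquad y=(V^{1/2}\vec y,0),\qquad u=U^TA^{-1/2}\vec q.$$

Then $\langle u,x\rangle=\vec q^TE\vec x$ and $|u|^2=s\,\vec q^TA^{-1}\vec q$. For vectors of this form with $\vec q\ge0$, set $h(x)=-\mathbf f(\vec x)$ and $g(u)=R^T\vec q$. Set both functions to $+\infty$ elsewhere. They are closed, proper and convex. Extend $B$ by the value $\beta$ on the last $L$ coordinates.

Update (3) says that $u_{k+1}$ minimizes $g(u)-\langle u,x_k\rangle+|u-u_k|^2/(2s)$. We suppress $t$ and mark the next iteration by a prime. With $p_k=(u_{k+1}-u_k)/s$ and $\delta=x_K-y$, the algorithm becomes

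$$\begin{aligned}v_k&:=y-u_k-x_k\in\partial h(x_k)&&(0\le k\le K),\\ w_k&:=x_k-p_k\in\partial g(u_{k+1})&&(0\le k<K),\\ y'&=y+B\delta,\qquad u_0'=u_K.\end{aligned}\tag{6}$$

Stationary points correspond to the solutions of $-u^*\in\partial h(y^*)$ and $y^*\in\partial g(u^*)$. Given one, we move it to the origin and replace $h$ and $g$ by

$$h(y^*+x)-h(y^*)+\langle u^*,x\rangle\quad\text{and}\quad g(u^*+u)-g(u^*)-\langle y^*,u\rangle.$$

This preserves (6), so we may assume $h,g\ge0$ and $h(0)=g(0)=0$.

Let

$$b_k=x_k-x_{k+1},\qquad a_k=v_k-v_{k+1}=sp_k-b_k.$$

A superscript $\perp$ denotes the last $L$ coordinates. Since $b_k^\perp=0$ and $p_k$ lies in the range of $U^T$,

$$|a_k^\perp|^2=s^2|p_k^\perp|^2\ge s(s-\sigma)|p_k|^2.\tag{7}$$

## IV. Convergence below the Threshold

Sums over $k$ run from $0$ to $K-1$ unless indicated otherwise. By convexity, the following quantities are nonnegative:

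$$H(x;k)=h(x)-h(x_k)-\langle v_k,x-x_k\rangle,\qquad G(u;k)=g(u)-g(u_{k+1})-\langle w_k,u-u_{k+1}\rangle.$$

We abbreviate

$$d_k=H(x_{k+1};k),\quad e_k=G(u_k;k),\quad H_k=H(x_k;K),\quad \varepsilon_k=|a_k|^2+2d_k+2e_k.$$

The Lagrangian and the dual values are

$$\ell(x,u)=g(u)-h(x)-\langle u,x\rangle-\tfrac12|x-y|^2,\qquad D_k=\ell(x_k,u_k).$$

Finally, let $T_k=|a_k|^2+2d_k-s\rho|p_k|^2$ and

$$\Sigma=\sum_k\big[T_k+2k(D_k-D_{k+1})\big],\qquad \mathcal V=K\langle y,B^{-1}y\rangle+\frac{|u_0|^2}s.$$

Our first lemma describes a single iteration.

**Lemma 1:** For every $K\ge1$,

1) $2(D_k-D_{k+1})=\varepsilon_k+(1-\rho^2)|p_k|^2$;

2) $\mathcal V-\mathcal V'\ge\Sigma+\sum_k|x_k-y|^2+K\langle\delta,(\mathcal I-B)\delta\rangle$;

3) $|u_K-u_0|^2/s\ge\Sigma+\sum_k\big(|x_k-x_K|^2+2H_k\big)$;

4) $D_0'\le D_K+\beta|\delta|^2$.

*Proof:* Expanding the square in $\ell$ gives

$$\ell(x,u_k)=D_k-\tfrac12|x-x_k|^2-H(x;k).\tag{8}$$

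For $u$ in the domain of $g$,

$$\begin{aligned}\frac{|u_k-u|^2-|u_{k+1}-u|^2}s&=s|p_k|^2-2\langle x_k-w_k,u_{k+1}-u\rangle\\&=s|p_k|^2+2[\ell(x_k,u_{k+1})-\ell(x_k,u)]+2G(u;k)\\&=T_k+2[D_{k+1}-\ell(x_k,u)]+2G(u;k).\end{aligned}\tag{9}$$

The last step uses (8), the identity $H(x_k;k+1)=\langle a_k,b_k\rangle-d_k$, and $|b_k|^2+2\langle a_k,b_k\rangle=s^2|p_k|^2-|a_k|^2$. Taking $u=u_k$ proves part 1.

Note that $\sum_k(D_{k+1}-D_K)=\sum_kk(D_k-D_{k+1})$. Summing (9) with $u=u_K$ and using (8) therefore proves part 3. Summing it with $u=0$ gives

$$(|u_0|^2-|u_K|^2)/s\ge\Sigma+2KD_K+\sum_k|x_k-y|^2.$$

By (8) at $x=0$, we have $2D_K\ge|x_K|^2-|y|^2$. Part 2 now follows from

$$\langle y,B^{-1}y\rangle-\langle y',B^{-1}y'\rangle=|y|^2-|x_K|^2+\langle\delta,(\mathcal I-B)\delta\rangle.$$

For part 4, (8) gives

$$D_0'=\ell(x_0',u_K)+\langle x_0'-y,B\delta\rangle-\tfrac12|B\delta|^2\le D_K+\langle\delta,B\delta\rangle-\tfrac12|x_0'-x_K-B\delta|^2.\qquad\blacksquare$$

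We will combine these inequalities using parameters $\theta\in[0,1)$ and $\Lambda,\Gamma\ge0$ that satisfy

$$(1-\theta)^2\Gamma+2\beta\Lambda=K(1-\theta)(1+\theta-\beta).\tag{10}$$

Set

$$W_k=k+\Lambda,\qquad N_k=(1-\rho^2)W_k-s\rho,\qquad \hat x_k=x_k-y-\theta\delta,\qquad S=\sum_ka_k,$$

and define

$$Q=\sum_k\big[W_k\varepsilon_k+|a_k|^2+N_k|p_k|^2+|\hat x_k|^2+2\theta H_k\big]+\Gamma|\hat x_K|^2-\frac\theta s|S+\hat x_0-\hat x_K|^2.\tag{11}$$

**Lemma 2:** Algorithm $\mathcal A$ converges to a stationary point under either of the following conditions.

1) $\sum_t\sum_k|p_k(t)|^2<\infty$.

2) For some parameters satisfying (10) and some $\nu>0$, we have $Q\ge\nu\sum_k|a_k^\perp|^2$ at every iteration.

*Proof:* Parts 1 and 2 of Lemma 1 give

$$\mathcal V'\le\mathcal V+s\rho\sum_k|p_k|^2-|x_0-y|^2.$$

Under condition 1, $\mathcal V$ therefore has a finite limit, whichever stationary point is used as the origin. Moreover, $x_0-y\to0$ and $p_0\to0$. The sequence $(y,u_0)$ is bounded and so has a cluster point. Subdifferentials have closed graphs, so (6) shows that this point is stationary. With this point as the origin, the limit of $\mathcal V$ is zero. Hence the whole sequence converges.

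Under condition 2, consider

$$\Phi=(1-\theta)\mathcal V+2\Lambda D_0.$$

We have $2D_0\ge2\ell(0,u_0)\ge-|y|^2$, and (10) gives $\beta\Lambda\le K(1-\theta)$. Thus $\Phi\ge0$.

Add parts 2, 3 and 4 of Lemma 1 with weights $1-\theta$, $\theta$ and $2\Lambda$. Substitute part 1 and the identities

$$(1-\theta)|x_k-y|^2+\theta|x_k-x_K|^2=|\hat x_k|^2+\theta(1-\theta)|\delta|^2,$$

$$\hat x_K=(1-\theta)\delta,\qquad u_K-u_0=S+\hat x_0-\hat x_K.$$

Using (10), $B\preceq\beta\mathcal I$ and $d_k\ge0$, we obtain $\Phi-\Phi'\ge Q$. Summing over $t$ and applying (7) yields condition 1. ■

The next lemma supplies the estimate needed to reach the exact threshold. We prove it in the Appendix.

**Lemma 3:** Let $s=1+r^{1/K}$, and choose

$$\theta=\frac\beta2,\qquad\lambda=\frac{(1-\theta)^2}{4\theta},\qquad\Gamma=\frac2{s(1-\theta)},\qquad\Lambda=\lambda(K-\Gamma).$$

There are $K_0(\beta)\ge4$ and $\nu>0$, depending only on $\beta$, such that $Q\ge\nu K\sum_k\varepsilon_k$ whenever $K\ge K_0(\beta)$.

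*Remark:* On the periodic orbit of Section V, $Q$ and all $\varepsilon_k$ vanish although $p_k\ne0$. The proof must therefore keep the coefficients of $|p_k|^2$ exact. Only the other terms can be estimated asymptotically.

We can now state the main result.

**Proposition 4:** Under the standing assumptions, let $0<\beta_i\le\beta\le1$ and $r=(2-\beta)/(2+\beta)$. Algorithm $\mathcal A$ converges to a stationary point, whose primal part solves (1), if any one of the following conditions holds:

$$\sigma<\begin{cases}\dfrac4{2+\beta}&\text{and }K\ge1,\\[2mm] 2-\min\Big\{\dfrac{2\beta}{K(1-\beta)+4\beta},\ \dfrac9{K+7}\Big\}&\text{and }K\ge2,\\[2mm] 1+r^{1/K}&\text{and }K\ge K_0(\beta).\end{cases}$$

By (5), one may replace $\sigma$ by $\bar\sigma$, or check the condition separately at each link. The first bound is at least $4/3$, which proves the conjecture of [1]. The second is at least $3/2$. The second and third bounds both tend to 2, the constant that [1] gives for $K=\infty$.

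*Proof:* For $K\ge2$, the second bound exceeds the first. It is therefore enough to prove the first bound for $K=1$. In each case, we take $s$ equal to the bound being proved.

*The case $K=1$.* Here $s=4/(2+\beta)$ and $\rho=r$. Write $p=p_0$, $b=b_0$, $\eta=x_0'-x_1$ and $\omega=(2-\beta)/\beta^2$.

The function $h$ is separable across users. Monotonicity on the block of user $i$ gives $\beta_i\langle\delta_i,\eta_i\rangle\ge|\eta_i|^2$, and hence $\beta_i|\delta_i|\ge|\eta_i|$. Since $x_0'-y'=\eta+(\mathcal I-B)\delta$, it follows that

$$|x_0'-y'|^2+\langle\delta,(\mathcal I-B)\delta\rangle\ge\sum_i\frac{2-\beta_i}{\beta_i^2}|\eta_i|^2\ge\omega|\eta|^2.\tag{12}$$

Monotonicity of $\partial h$ and $\partial g$ also gives

$$X:=\langle sp-b,b\rangle\ge0,\qquad Y:=\langle w_0'-w_0,p'\rangle=\langle\eta-b+p-p',p'\rangle\ge0.$$

Comparing coefficients verifies the identity

$$\begin{aligned}&|sp-b|^2-s\rho|p|^2+\omega|\eta|^2+\Big(\frac2\beta-s\Big)(|p|^2-|p'|^2)\\&\qquad=\beta\omega(X+sY)+\omega|\eta-(1-\rho)p'|^2+\frac2\beta|b-p+\rho p'|^2.\end{aligned}\tag{13}$$

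Let $\Psi=\mathcal V-|x_0-y|^2+(2/\beta-s)|p|^2$. Part 2 of Lemma 1, (12), (13) and $\eta^\perp=0$ imply

$$\Psi-\Psi'\ge\omega(1-\rho)^2|(p')^\perp|^2.$$

Part 2 of Lemma 1 also gives $\Psi\ge\mathcal V'+(2/\beta-s^2)|p|^2$. This is nonnegative because $8\beta\le(2+\beta)^2$. By (7), condition 1 of Lemma 2 holds.

*The first explicit bound for $K\ge2$.* Take $\theta=\Gamma=0$, $\Lambda=K(1-\beta)/(2\beta)$ and $s=2-1/(\Lambda+2)$. Then (10) holds, $\rho\ge1/2$, and $N_k=s(1-\rho)(k-1)$. Only $N_0$ is negative, and

$$N_0|p_0|^2=-\frac{1-\rho}s|a_0+b_0|^2\ge-\frac13|a_0+b_0|^2.$$

Since $K\ge2$, we have $\sum_k|\hat x_k|^2\ge|b_0|^2/2$. Therefore

$$Q\ge\frac16|2a_0-b_0|^2+\sum_{k=1}^{K-1}|a_k|^2\ge\frac23\sum_k|a_k^\perp|^2,$$

and Lemma 2 applies.

*The second explicit bound.* The preceding case covers $K<11$, so let $K\ge11$. We may use $\beta=1$. Take $\theta=1/3$, $\Gamma=1$, $\Lambda=(K-2)/9$ and $s=2-9/(K+7)\ge3/2$. Then (10) holds and $N_k=s(1-\rho)k\ge0$. Also,

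$$\sum_k\frac1{W_k+1}\le\ln\frac{K+\Lambda+1/2}{\Lambda+1/2}\le\ln10.$$

Put $Z=\sum_k(W_k+1)|a_k|^2+|\hat x_0|^2+|\hat x_K|^2$. By Cauchy–Schwarz, $|S+\hat x_0-\hat x_K|^2\le(2+\ln10)Z$. Hence

$$Q\ge\Big(1-\frac{2+\ln10}{4.5}\Big)Z\ge0.04\sum_k|a_k|^2,$$

and Lemma 2 applies again.

*The case $K\ge K_0(\beta)$.* The parameters of Lemma 3 satisfy (10), and $\Lambda\ge0$ because $\Gamma\le4$. Since $\varepsilon_k\ge|a_k^\perp|^2$, Lemmas 2 and 3 complete the proof. ■

## V. Oscillation at the Threshold

We now show that a single link gives matching upper bounds for $K=1$ and for large odd $K$.

**Proposition 5:** Let $\beta\in(0,1]$. Then $\sigma_K(\beta)\le1+r^{1/K}$ for odd $K$, and $\sigma_K(\beta)\le2$ for even $K$. Consequently,

$$\min_{K\ge1}\sigma_K(\beta)=\sigma_1(\beta)=\frac4{2+\beta},$$

and

$$\sigma_K(\beta)=1+\Big(\frac{2-\beta}{2+\beta}\Big)^{1/K}\quad\text{for every odd }K\ge K_0(\beta).$$

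The same statements hold if the threshold is defined using $\bar\sigma$.

*Proof:* Take one user, one path and one link, with $E=c_1=1$, $R=5$, $f_1(x)=5x$, $m_1=0$ and $M_1=\infty$. Let $\alpha^1=s$ and $\beta_1=\beta$. Then $\sigma=\bar\sigma=s$, and the only stationary point is $(y,q)=(5,5)$.

In the original variables, $x_k=[y+5-q_k]^+$. As long as neither projection is active,

$$x_k-5=y-q_k=(1-s)^k(y-q_0).$$

Let $K$ be odd and $s=1+r^{1/K}$. Starting from $(y,q)=(5+\beta,3)$, we obtain $x_K=3+\beta$ and $q_K=7$. The next state is thus $(5-\beta,7)$. By symmetry, the state after that is $(5+\beta,3)$. Along this orbit $x_k\ge2$ and $q_k\ge1$, so the projections are indeed inactive. The algorithm has period two.

Let $K$ be even and $s=2$. Starting from $(6,5)$, the costs alternate between 5 and 7, and $x_K=6$. Every iteration returns to $(6,5)$, which is not stationary.

The equalities now follow from Proposition 4 and (5). ■

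## VI. Concluding Remarks

The dual step-sizes of algorithm $\mathcal A$ need not shrink when more dual updates are used. The rule $\bar\sigma<4/3$ is safe for every $K$, and the admissible range approaches $\bar\sigma<2$ as $K$ grows. For $K=1$ and for large odd $K$, no topology or choice of concave utilities requires a smaller normalized step-size than a single link with a linear utility.

Two questions remain open. We do not know whether $1+r^{1/K}$ is the threshold for odd $K$ with $3\le K<K_0(\beta)$. For large even $K$, we have only located the threshold in $[1+r^{1/K},2]$.

## Appendix: Proof of Lemma 3

Let $\kappa=\ln(1/r)$. The parameters satisfy

$$\rho^K=r,\qquad\theta(1+r)=1-r,\qquad\Gamma=\frac{1+r}{sr},\qquad e^{2\kappa}=1+\frac1\lambda\le9.$$

Define

$$\hat w_k=\hat x_k-p_k,\qquad\gamma_k=w_{k+1}-w_k=\hat w_{k+1}-\hat w_k,\qquad z=\hat x_K+r(S+\hat x_0),$$

$$\bar H=\sum_kH_k,\qquad\mathcal N=K\sum_k\varepsilon_k+\sum_k|\hat w_k|^2+\bar H+|z|^2.$$

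We will show that $Q\ge\nu\mathcal N$ for large $K$. All constants in $O(\cdot)$ depend only on $\beta$. We write $o(\mathcal N)$ for a quantity bounded in absolute value by $\mathcal N$ times a function of $(K,\beta)$ that tends to zero as $K\to\infty$. In particular, all estimates are uniform over problems and iterations. The symbol $\sum'$ denotes a sum over $0\le k\le K-2$.

From the definitions,

$$\hat x_{k+1}=-\rho p_k+\hat w_k+a_k\quad(k\le K-1),\qquad p_{k+1}=-\rho p_k+a_k-\gamma_k\quad(k\le K-2).\tag{14}$$

*Step 1: Two consecutive updates.* For $k\le K-2$, monotonicity of $\partial g$ gives $\langle\gamma_k,p_{k+1}\rangle\ge0$. Convexity gives

$$0\le G(u_k;k+1)=e_k+e_{k+1}+s\langle\gamma_k,p_k\rangle,$$

$$0\le H(x_{k+2};k)=d_k+d_{k+1}+\langle a_k,sp_{k+1}-a_{k+1}\rangle.$$

By (14), $|p_{k+1}-a_k|^2=|\rho p_k+\gamma_k|^2$. Expanding this equality and using the last two inequalities, we get

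$$\begin{aligned}s(\rho^2|p_k|^2-|p_{k+1}|^2)&=s|a_k|^2-s|\gamma_k|^2-2s\langle a_k,p_{k+1}\rangle-2s\rho\langle\gamma_k,p_k\rangle\\&\le2|a_k|^2-2\langle a_k,a_{k+1}\rangle+2(d_k+d_{k+1}+e_k+e_{k+1})\\&\le3\varepsilon_k+\varepsilon_{k+1}-|a_k+a_{k+1}|^2.\end{aligned}\tag{15}$$

Taking the inner product of the second relation in (14) with $2\gamma_k$ similarly gives

$$|\gamma_k|^2+2\langle\gamma_k,p_{k+1}\rangle\le|a_k|^2+\frac{2\rho}s(e_k+e_{k+1})\le\varepsilon_k+\varepsilon_{k+1}.$$

It follows that

$$\sum_k(|a_k|^2+d_k)+{\sum}'\big(|\gamma_k|^2+\langle\gamma_k,p_{k+1}\rangle\big)=O(\mathcal N/K),\qquad|S|^2\le\mathcal N.\tag{16}$$

The maximum of a sequence is at most its mean plus its total variation. Hence, by Cauchy–Schwarz,

$$\max_k|\hat w_k|^2\le\frac1K\sum_k|\hat w_k|^2+{\sum}'|\gamma_k|\,|\hat w_k+\hat w_{k+1}|=O(\mathcal N/\sqrt K).\tag{17}$$

*Step 2: The cross terms.* Let $\psi_k=\langle p_k,\hat w_k\rangle$. By (14),

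$$\psi_{k+1}+\rho\psi_k=\langle p_{k+1},\gamma_k\rangle+\langle a_k-\gamma_k,\hat w_k\rangle.$$

Thus $\sum'|\psi_{k+1}+\rho\psi_k|=O(\mathcal N/\sqrt K)$ by (16). Summing this recursion, and separately iterating it, we find

$$s\sum_k\psi_k=\psi_0+\rho\psi_{K-1}+o(\mathcal N),\qquad\psi_{K-1}=(-\rho)^{K-1}\psi_0+o(\mathcal N).\tag{18}$$

Equations (14), (16) and (17) also show that the two vectors

$$p_{K-1}-(-\rho)^{K-1}p_0\quad\text{and}\quad rp_0-\rho p_{K-1}=z-rS-r\hat w_0-\hat w_{K-1}-a_{K-1}$$

have norm $O(\sqrt{\mathcal N})$. The same is therefore true of $(r+(-\rho)^K)p_0$. By (17) and (18), for either parity of $K$,

$$r\psi_0-\rho\psi_{K-1}=\big\langle(r+(-\rho)^K)p_0,\hat w_0\big\rangle+o(\mathcal N)=o(\mathcal N).\tag{19}$$

*Step 3: The two ends of the inner loop.* Completing the square, the last two terms of (11) equal

$$\frac2s|\hat x_K|^2-\frac{1-r}s|S+\hat x_0|^2+\frac\theta{sr}|z|^2.\tag{20}$$

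Since $S=v_0-v_K$, we have $0\le H_1=H_0+d_0-\langle S,b_0\rangle$. Using $sp_0=a_0+b_0$ and (16), this gives $s\langle S,p_0\rangle\le\bar H+o(\mathcal N)$. As $\hat x_0=p_0+\hat w_0$, (16) and (17) then yield

$$|S+\hat x_0|^2\le|S|^2+|p_0|^2+2\psi_0+\frac2s\bar H+o(\mathcal N).\tag{21}$$

At the other end, for $0\le j\le K$,

$$0\le H(x_j;K-1)=H_j+d_{K-1}-\langle a_{K-1},\hat x_j-\hat x_K\rangle.$$

Combine the cases $j=k$ and $j=k+1$ with weights $\rho/s$ and $1/s$, and average over $k$. By (14), $(\rho\hat x_k+\hat x_{k+1})/s=\hat w_k+a_k/s$. Since $H_K=0$, we obtain

$$\langle a_{K-1},\hat x_K\rangle\ge-\frac{\bar H}K-d_{K-1}-|a_{K-1}|\max_k(|\hat w_k|+|a_k|)=o(\mathcal N).$$

Consequently, by (14) again,

$$\begin{aligned}|\hat x_K|^2&=|\hat w_{K-1}-\rho p_{K-1}|^2+2\langle a_{K-1},\hat x_K\rangle-|a_{K-1}|^2\\&\ge\rho^2|p_{K-1}|^2-2\rho\psi_{K-1}+o(\mathcal N).\end{aligned}\tag{22}$$

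Insert (20)–(22) and $|\hat x_k|^2=|p_k|^2+2\psi_k+|\hat w_k|^2$ into (11). By (18), the terms in $\psi$ add up to $\frac2s(r\psi_0-\rho\psi_{K-1})+o(\mathcal N)$, which is $o(\mathcal N)$ by (19). The coefficient of $\bar H$ is $2\theta(1-(1+r)/s^2)$. It is at least $\theta/2$ because $s\ge1+r\ge4/3$. Hence

$$Q\ge\sum_kW_k\varepsilon_k+P-\frac{1-r}s|S|^2+\sum_k|\hat w_k|^2+\frac\theta2(\bar H+|z|^2)+o(\mathcal N),\tag{23}$$

where

$$P=\sum_k(N_k+1)|p_k|^2+\frac{2\rho^2}s|p_{K-1}|^2-\frac{1-r}s|p_0|^2.$$

*Step 4: Summation by parts.* For $0\le k\le K$, let

$$F_k=k+\Lambda+\frac1s-\Big(\Lambda+\frac rs\Big)\rho^{-2k}.$$

Direct substitution gives

$$F_k-\rho^2F_{k+1}=N_k+1,\qquad F_0=\frac{1-r}s,\qquad F_K=K-\frac\Lambda\lambda+\frac1s-\frac1{sr}=\frac2s.$$

The sequence $F_k$ is concave and positive at both ends, so it is positive throughout. By (15),

$$P=-{\sum}'F_{k+1}(\rho^2|p_k|^2-|p_{k+1}|^2)\ge-{\sum}'\frac{F_{k+1}}s\big(3\varepsilon_k+\varepsilon_{k+1}-|a_k+a_{k+1}|^2\big).$$

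Set $\mu_k=\lambda+k/K$ and $\varphi_k=\mu_k-\lambda e^{2\kappa k/K}$. Then $\varphi_0=\varphi_K=0$, and $\varphi_k\ge0$ by concavity. Uniformly in $k$,

$$W_k=K\mu_k+O(1),\qquad F_k=K\varphi_k+O(1),\qquad F_{k+1}-F_k=O(1).$$

Also $s=2+O(1/K)$. Changing the coefficients of $\varepsilon_k$ and $|a_k+a_{k+1}|^2$ by $O(1)$ costs only $O(\mathcal N/K)$. Therefore

$$\sum_kW_k\varepsilon_k+P\ge\mathcal M+o(\mathcal N),\qquad\mathcal M:=K\sum_k(\mu_k-2\varphi_k)\varepsilon_k+\frac K2{\sum}'\varphi_k|a_k+a_{k+1}|^2.\tag{24}$$

*Step 5: Positivity.* With $\tau=k/K$ and $\chi=e^{2\kappa}\in(1,9]$,

$$\mu_k-2\varphi_k=\lambda\chi^\tau\big[2-(1+(\chi-1)\tau)\chi^{-\tau}\big].$$

For $\tau\in[0,1]$, the expression $(1+(\chi-1)\tau)\chi^{-\tau}$ is nondecreasing in $\chi\ge1$. The bracket is thus at least $2-(1+8\tau)9^{-\tau}$. The tangent line at $\tau=1/4$ gives $2\cdot9^\tau\ge1.56+7.6\tau$, so the bracket is at least $0.16/9$. Since $\lambda\ge1/8$, we conclude that

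$$\mu_k-2\varphi_k\ge\frac1{500}.\tag{25}$$

It remains to absorb $|S|^2$. Consider

$$\tilde S=\sum_k\frac{\mu_k-2\varphi_k}{\mu_k}a_k+{\sum}'\frac{\varphi_k}{\mu_k}(a_k+a_{k+1}).$$

The ratio $\varphi_k/\mu_k$ has increments $O(1/K)$ and vanishes at $k=0$ and $k=K$. Each $a_k$ therefore has coefficient $1+O(1/K)$ in $\tilde S$, and $|S-\tilde S|=O(\sqrt{\mathcal N}/K)$. By Cauchy–Schwarz and $|a_k|^2\le\varepsilon_k$,

$$|\tilde S|^2\le\frac{\mathcal M}K\sum_k\frac{(\mu_k-2\varphi_k)+2\varphi_k}{\mu_k^2}=\frac{\mathcal M}K\sum_k\frac1{\mu_k}=\big(2\kappa+O(1/K)\big)\mathcal M.$$

The last equality uses $\int_0^1d\tau/(\lambda+\tau)=2\kappa$. Since $\mathcal M=O(\mathcal N)$ and $(1-r)\kappa\le\frac23\ln3<\frac34$, it follows that

$$\frac{1-r}s|S|^2\le\frac34\mathcal M+o(\mathcal N).$$

Combining this with (23)–(25) gives

$$Q\ge\frac K{2000}\sum_k\varepsilon_k+\sum_k|\hat w_k|^2+\frac\theta2(\bar H+|z|^2)+o(\mathcal N).$$

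For all $K$ beyond a value that depends only on $\beta$, we thus have $Q\ge\nu\mathcal N\ge\nu K\sum_k\varepsilon_k$, with $\nu=\min\{1/4000,\ \theta/4\}$. ■
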